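# Causal Conclusions that Flip Forever and the Price of Stopping Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-Gaussian noise and nonlinear mechanisms make causal direction identifiable, and they have been thought to protect causal conclusions from reversal. Kelly and Mayo-Wilson showed that, in linear Gaussian and discrete networks, $k$ spare variables suffice to force $k$ flips on a consistent method. We construct identifiable additive noise models on *three* variables in which every consistent method flips any number of times, and flips *infinitely often* at a single limiting distribution. We then determine what it costs to stop the flips. Suppose that there are $D$ measured covariates, whose effects obey a known bound on $s$ derivatives, and that a method must detect an orienting signal of amplitude $\delta$ from $\delta^{-a}$ observations. Consistent methods of that kind exist for every $a>8$. If $a>2+D/(2s)$, their total retractions can be made arbitrarily small. If $a<2+D/(2s)$, all of them have unbounded retractions. The same threshold governs the orientation of edges by faithfulness.

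## 1 Introduction

Methods for inferring causes from observational data are usually defended by showing that they converge to the truth. The causal flipping theorem (Kelly and Mayo-Wilson 2010) shows how indirect that convergence can be. If a linear Gaussian or discrete network has $k$ isolated variables, then every consistent method can be made to retract its orientation of an edge $k$ times. Its authors conclude that a method is justified if it retracts no more than necessary.

The theorem has two limitations. First, each flip is paid for by adding edges, so the argument yields at most $\binom d2$ retractions on $d$ variables (compare Schulte et al. 2007). Second, it concerns questions that are settled by conditional independence, and its authors point to identifiable additive noise models (Hoyer et al. 2009) as a setting in which retractions can be avoided. Genin and Mayo-Wilson (2020, 2024) confirmed that orientation can be learned with a uniformly small chance of error in linear non-Gaussian models. Genin (2021) showed that this guarantee is lost when there are latent confounders.

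In this paper, we remove both limitations, with every variable measured. The weak non-Gaussian term that reveals the direction of an edge can be explained, at a larger sample size, as a fine ripple in the effect of a covariate. That explanation uses up no variable and no edge, so it can be repeated. The result is the **endless flipping theorem** (theorem 1).

The natural reply is to exclude fine ripples by assuming a bound on derivatives. Our main result (theorem 2) says exactly when that reply works. Methods that are slow enough can then avoid retractions almost entirely, but every faster method still has unbounded retractions. For example, take 16 covariates with a known Lipschitz bound. A consistent method can detect the orienting signal from $\delta^{-9}$ observations, but no exponent below 10 is compatible with *any* finite bound on retractions. Theorem 3 finds the same threshold in Kelly and Mayo-Wilson's own edge orientation question.

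Several ingredients are borrowed.

- The induction that preserves a method's earlier outputs is Kelly and Mayo-Wilson's.
- Genin (2021) exploits the interplay of Gaussian noise and confounding.
- Hiding randomness in a continuous covariate underlies the hardness of conditional independence testing (Shah and Peters 2020). Without smoothness bounds, that hardness extends to pointwise consistency (Boeken et al. 2026 for finite-precision tests, Sutherland 2026 in general). Theorem 1(ii) is an analogous conclusion for identifiability.
- The threshold corresponds to Ingster's testing rate $\delta=n^{-2s/(4s+D)}$ (Ingster and Suslina 2003). That rate also limits adaptive confidence sets (Robins and van der Vaart 2006), whose device of estimating the regression error we use.

The familiar mixture arguments show that a fast method can be misled once. We show that it can be misled endlessly within a fixed smoothness bound, at every exponent below the one at which it need not be misled at all.

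## 2 Questions, Methods, and Retractions

A **question** partitions a set $\mathbf P$ of probability laws into answers. A **method** $M$ is a measurable map from finite i.i.d. samples to answers or to suspension of judgment. It is **consistent** at $p$ if its chance of producing the answer containing $p$ tends to 1. Following Kelly and Mayo-Wilson, define its **retractions in chance** by

$$r(M,p)=\sum_n\sum_{\mathbf T}\max\{0,\;p^n(M=\mathbf T)-p^{n+1}(M=\mathbf T)\},\qquad r(M)=\sup_{p\in\mathbf P}r(M,p),$$

where $\mathbf T$ ranges over the answers. Ending a suspension costs nothing, which only strengthens our lower bounds. Two facts are immediate.

**(R1)** If $n_0<\dots<n_k$, $\mathbf T_i\ne\mathbf T_{i+1}$ for all $i<k$, and $\sum_{i\le k}p^{n_i}(M\ne\mathbf T_i)\le\epsilon$, then $r(M,p)\ge k-2\epsilon$.

**(R2)** $r(M,p)$ is at most the expected number of times that $M$ drops an answer along a single data stream.

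Let $\rho$ be total variation distance. We also use the metric $\Delta(p,q)=\sum_{j\ge1}2^{-j}|\int\phi_j\,d(p-q)|$ for weak convergence, where the $\phi_j$ are a convergence-determining sequence of continuous functions bounded by 1. For every $p$, the empirical law $\hat p_n$ satisfies $E\,\Delta(\hat p_n,p)\le n^{-1/2}$. Tests based on weak neighborhoods are standard (Dembo and Peres 1994, Genin and Kelly 2017).

## 3 Causal Discovery with Measured Covariates

Let the **covariates** $W=(W_1,\dots,W_D)$ be uniform on $[0,1]^D$. Let the vector $V$ of **responses** satisfy

$$V=m(W)+R,\qquad R\text{ independent of }W,\qquad ER=0.\tag{1}$$

Both $W$ and $V$ are observed. For $m\in C^s$, let $\|m\|_s$ be the largest absolute value of a partial derivative of order at most $s$ of a coordinate of $m$. Thus $\|m\|_0$ is the supremum norm. **Smooth** means $C^\infty$.

Except where stated, $V=(X,Y)$ and $R$ has nonsingular covariance. Say that the law has **orientation** $X\to Y$ if $R_Y-\beta R_X$ is independent of $R_X$ for some $\beta$. In that case

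$$X=f(W)+N_X,\qquad Y=\beta X+g(W)+N_Y,$$

with independent noise terms. Define $X\leftarrow Y$ symmetrically. The answers $\mathbf T_\to$ and $\mathbf T_\leftarrow$ consist of the laws that have only the indicated orientation.

Our examples have the following form. Fix a positive definite $\Sigma$. Let $G\sim N(0,\Sigma)$, $\xi\sim N(0,1)$ and $W$ be independent, and define

$$p[m,v]=\text{the law of }\big(W,\;m(W)+G+v\sin\xi\big).$$

Conditioning on $(W,\xi)$ shows that

$$\rho(p[m,v],p[m',v'])\le C_\Sigma(\|m-m'\|_0+|v-v'|).\tag{2}$$

Let $e_X,e_Y$ be the coordinate vectors. The **benchmark laws** are $p[m,\delta e_Y]$ and $p[m,\delta e_X]$, where $m$ is smooth, $\delta>0$ and $\Sigma_{XY}\ne0$. The first has orientation $X\to Y$, with coefficient $\Sigma_{XY}/\Sigma_{XX}$. The second has orientation $X\leftarrow Y$, with coefficient $\Sigma_{XY}/\Sigma_{YY}$. Neither coefficient depends on $\delta$. The law $p[m,0]$ has both orientations.

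Benchmark laws are identifiable even among arbitrary additive noise models. An **additive noise representation** orders the variables and writes each as a Borel function of its predecessors plus a noise term, the noise terms being jointly independent.

**Proposition 1.** *In every additive noise representation of a benchmark law $p[m,\delta e_Y]$, the variable $X$ precedes $Y$. The symmetric statement holds for $p[m,\delta e_X]$.*

**Proof:** The joint density is positive on $[0,1]^D\times\mathbb R^2$. So the conditional law of $W_i$ given its predecessors has support $[0,1]$, and the function in its equation is almost surely constant. If $Y$ precedes $X$, it follows that the noise term of $X$ is independent of $(W,Y)$. Then $\mathrm{Var}(X\mid W,Y)$ is constant.

On the other hand, let $\beta=\Sigma_{XY}/\Sigma_{YY}\neq0$ and $y=Y-m_Y(W)$. Conditioning further on $\xi$ gives

$$\mathrm{Var}(X\mid W,Y)=\mathrm{Var}(G_X\mid G_Y)+\beta^2\delta^2\,\mathrm{Var}(\sin\xi\mid y).$$

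The conditional law of $\sin\xi$ is its unconditional law reweighted by $z\mapsto\exp\{(\delta yz-\delta^2z^2/2)/\Sigma_{YY}\}$. Its variance is positive and continuous in $y$. That variance tends to 0 as $y\to\infty$, since the law concentrates at 1. So it is not constant. ⊣

## 4 Empirical Imitation

Kelly and Mayo-Wilson approximate a law by a single nearby law. We imitate its samples by those of a *randomly chosen* law. This section applies to any number of responses.

Fix a smooth $\psi$, supported in $(-1,1)^D$, such that $\sum_{c\in\mathbb Z^D}\psi(x-c)^2=1$ for all $x$. For $0<h\le1$, let

$$\zeta_h(w)=\sum_c g_c\,\psi(w/h-c),$$

where the $g_c$ are independent standard normals. Only $O(h^{-D})$ terms matter on the unit cube. The random function $\zeta_h$ is smooth, and each of its values is standard normal.

**Proposition 2.** *Let $\omega=(4h)^D$ and $b=v^\top\Sigma^{-1}v$. If $n\omega\le1/2$, then*

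$$\rho\Big(p[m,v]^n,\;E\big\{p[m+v\sin\zeta_h,\,0]^n\big\}\Big)\le4bn\sqrt\omega,$$

*where the expectation is over $\zeta_h$.*

**Proof:** The covariates have the same law on both sides, so condition on them. Join two observations if their covariates are less than $2h$ apart in the supremum norm, and call the connected components *clusters*. Distinct clusters involve disjoint sets of the $g_c$, so their responses are independent on both sides. A singleton cluster has the same law on both sides.

Consider a cluster of size $j\ge2$. Subtract $m$ and multiply each response by $\Sigma^{-1/2}$. On either side, the result is a standard Gaussian vector plus an independent shift $\theta$, with $E\theta=0$ and $|\theta|^2\le jb$. Its $\chi^2$ divergence from the standard Gaussian is $E\exp\langle\theta,\theta'\rangle-1$, where $\theta'$ is an independent copy of $\theta$. If $jb\le1$, this is at most $j^2b^2$, because $e^x\le1+x+x^2$ on $[-1,1]$.

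Let $H^2=\int(\sqrt p-\sqrt q)^2$ be squared Hellinger distance. Since $H^2\le\chi^2$, the triangle inequality bounds $H^2$ between the two laws of the cluster by $4j^2b^2\le8j(j-1)b^2$. If $jb>1$, the same bound holds because $H^2\le2$.

Now $H^2$ is subadditive over independent blocks. So the unconditional $H^2$ is at most $8b^2$ times the expected number of ordered pairs of distinct observations in a common cluster. Counting self-avoiding paths bounds that expectation by $\sum_{\ell\ge1}n^{\ell+1}\omega^\ell\le2n^2\omega$. Finally, $\rho\le H$. ⊣

All of our lower bounds follow from the next proposition.

**Proposition 3.** *Fix $\Sigma$, a smooth $m_0$, an integer $s\ge0$, numbers $\eta,\epsilon>0$, answers $\mathbf T_0,\mathbf T_1,\dots$, and vectors $v_0,v_1,\dots$ with entries in $[-1,1]$. Call $m$ admissible if it is smooth and $\|m-m_0\|_s<\eta$. Suppose that one of the following holds.*

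*(a) $s=0$, and $p[m,\delta v_k]^n(M=\mathbf T_k)\to1$ as $n\to\infty$, for all $k$, all admissible $m$, and all $\delta\in(0,\eta)$.*

*(b) $s\ge1$, $4<a<2+D/(2s)$, and $p[m,\delta v_k]^{\lceil\delta^{-a}\rceil}(M=\mathbf T_k)\to1$ as $\delta\to0$, for all $k$ and all admissible $m$.*

*Then there are sample sizes $n_0<n_1<\cdots$, admissible $m_k$, numbers $\delta_k\in(0,\eta)$, and $m_\infty\in C^s$ with $\|m_\infty-m_0\|_s<\eta$, such that $q_k=p[m_k,\delta_kv_k]$ and $q=p[m_\infty,0]$ satisfy*

$$\sum_{i\le k}q_k^{n_i}(M\ne\mathbf T_i)<\epsilon\ \text{ for every }k,\qquad\sum_{i=0}^\infty q^{n_i}(M\ne\mathbf T_i)\le\epsilon.$$

**Proof:** Write $\mathrm{err}_k(p)=\sum_{i<k}p^{n_i}(M\ne\mathbf T_i)$ and $\eta_k=2^{-k-2}\eta$. We arrange that

$$\mathrm{err}_k(p[m_k,0])<\epsilon,\qquad\|m_{k+1}-m_k\|_s\le\eta_k.$$

The first condition is trivial for $k=0$. Suppose that it holds for $k$. The function $m_{k+1}$ will be a realization of

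$$\tilde m=m_k+\delta_kv_k\sin\zeta_h.$$

By applying $M$ to initial segments of a sample, we can write $\mathrm{err}_{k+1}(p)$ as the $p^{n_k}$-expectation of a function with values in $[0,k+1]$. So, whenever $n_k\omega\le1/2$, proposition 2 gives

$$E\,\mathrm{err}_{k+1}(p[\tilde m,0])\le\mathrm{err}_{k+1}(q_k)+C(k+1)\,\delta_k^2\,n_k\,h^{D/2}.\tag{3}$$

*Case (a).* By (2), choose $\delta_k\le\eta_k$ so small that $\mathrm{err}_k(q_k)<\epsilon$. By hypothesis, choose $n_k$, larger than the earlier sample sizes, so that $\mathrm{err}_{k+1}(q_k)<\epsilon$. Then choose $h$ so small that (3) applies and its right side is below $\epsilon$. Some realization of $\tilde m$ satisfies the first condition for $k+1$, and every realization satisfies the second.

*Case (b).* Since $a<2+D/(2s)$, we can choose $\gamma$ with $(2a-4)/D<\gamma<1/s$. Set

$$\delta_k=\delta,\qquad n_k=\lceil\delta^{-a}\rceil,\qquad h=\delta^\gamma,$$

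and let $\delta\to0$. By (2) and the hypothesis, $\mathrm{err}_{k+1}(q_k)\to\mathrm{err}_k(p[m_k,0])<\epsilon$. Since $\gamma D>2a-4>a$, both $n_k\omega$ and the last term of (3) tend to 0.

With probability tending to 1, all the relevant $g_c$ satisfy $|g_c|\le\log(1/\delta)$. On that event, the chain rule gives

$$\|\tilde m-m_k\|_s\le C\delta^{1-\gamma s}\log^s(1/\delta)\to0.$$

For small $\delta$, the conditional expectation of $\mathrm{err}_{k+1}(p[\tilde m,0])$ on that event is below $\epsilon$. So some realization satisfies both conditions.

In either case, the $m_k$ converge in $C^s$ to some $m_\infty$ within $\eta/2$ of $m_0$. For $j\le k$ we have $\mathrm{err}_j(p[m_k,0])<\epsilon$. Let $k\to\infty$, using (2), and then let $j\to\infty$. ⊣

## 5 Endless Flipping Theorem

Say that $M$ **flips forever** at $q$ with chance $1-\epsilon$ if there are $n_0<n_1<\cdots$ with the following property. With probability at least $1-\epsilon$, on a single data stream from $q$, the method produces $\mathbf T_\to$ at *all* of $n_0,n_2,\dots$ and $\mathbf T_\leftarrow$ at *all* of $n_1,n_3,\dots$.

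**Theorem 1** (Endless Flipping). *Let $D=1$, so that there are three variables. Fix $\Sigma$ with $\Sigma_{XY}\ne0$, a smooth $m_0$, a total variation neighborhood $\mathbf O$ of $p[m_0,0]$, and $\epsilon>0$. Suppose that $M$ is consistent at the benchmark laws in $\mathbf O$. Then:*

*(i) for every $k$, some benchmark law $q_k\in\mathbf O$ with the given $\Sigma$ has $r(M,q_k)\ge k-2\epsilon$;*

*(ii) $M$ flips forever with chance $1-\epsilon$ at some $p[m,0]\in\mathbf O$ with $m$ continuous.*

**Proof:** Apply proposition 3(a), with $(\mathbf T_k,v_k)$ alternating between $(\mathbf T_\to,e_Y)$ and $(\mathbf T_\leftarrow,e_X)$. Proposition 1 shows that these are the true answers. By (2), all the laws involved lie in $\mathbf O$ when $\eta$ is small. Use (R1) for (i) and the union bound for (ii). ⊣

The hypothesis is not vacuous: section 6 gives a method that is consistent at every benchmark law. Part (ii) rules out the familiar strategy of remaining silent until non-Gaussianity is detected. No method that is consistent at the benchmark laws can converge to suspension at all the Gaussian-noise laws $p[m,0]$ with $m$ continuous.

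The flips do not depend on vanishing or irregular noise. Call a noise term $N$ **$L$-regular** if the laws of $N$ and $N+x$ are within $L|x|$ in total variation for every $x$. The noise terms of $X$ and $Y$ in theorem 1 have Gaussian summands whose variances are bounded below, so they are $L$-regular for a single $L$. With such noise, three variables are the fewest possible.

**Proposition 4.** *On two variables, let $\mathbf T_\to$ consist of the laws of $(X,f(X)+N)$, with $f$ Borel and $N$ an $L$-regular noise independent of $X$, that have no additive noise representation in the opposite order. Define $\mathbf T_\leftarrow$ symmetrically. For each $\epsilon>0$, some consistent method has $r(M)\le1+\epsilon$.*

**Proof:** Let $\mathbf T'_\to=\mathbf T_\to\cap\mathrm{cl}(\mathbf T_\leftarrow)$, where closure is weak, and define $\mathbf T'_\leftarrow$ symmetrically. We first show that $\mathbf T_\to$ is disjoint from $\mathrm{cl}(\mathbf T'_\leftarrow)$.

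Suppose that $p_j\in\mathbf T'_\leftarrow$ converge weakly to $p$. Translating the effect variable by $x$ moves a law by at most $L|x|$, and that property survives weak limits. So $p_j$ and $p$ have it in both coordinates. Hence convolution with a continuous density supported in $[-h,h]^2$ moves each of them by at most $2Lh$. The convolved densities converge pointwise, and so in total variation by Scheffé's lemma. Letting $h\to0$ gives $\rho(p_j,p)\to0$.

The distance between the conditional laws of $X$ given $Y=y$ under $p_j$ and $p$ has $p$-average at most $2\rho(p_j,p)$. Along a subsequence, it therefore tends to 0 for almost every $y$. For any two such values of $y$, the conditional laws under $p_j$ are translates of each other. The translations are bounded, by tightness, so the limits are translates too. Thus $X$ minus its least conditional median is independent of $Y$ under $p$, and $p\notin\mathbf T_\to$.

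At stage $j\ge1$, let $U_j$ be the open $\Delta$-ball of radius $2\cdot3^{-j}$ around $\hat p_{n_j}$. If $U_j$ meets exactly one of $\mathbf T_\to,\mathbf T_\leftarrow$, produce that answer. Otherwise, if it meets exactly one of $\mathbf T'_\to,\mathbf T'_\leftarrow$, produce the corresponding answer. Otherwise suspend. Suspend before stage 1, and keep the output fixed between stages.

Call stage $j$ *bad* if $\Delta(\hat p_{n_j},p)\ge3^{-j}$. Choose the $n_j$ so that $\sum_jj\,3^jn_j^{-1/2}\le\epsilon$. Then the index of the last bad stage has expectation at most $\epsilon$. After that stage the balls are nested and shrink to $p$. So the second rule applies during at most one interval of stages, with a fixed output, and the first rule is never retracted. By (R2), $r(M)\le1+\epsilon$.

Finally, let $p\in\mathbf T_\to$. Either $U_j$ eventually misses $\mathbf T_\leftarrow$, or $p\in\mathbf T'_\to$ and $U_j$ eventually misses $\mathbf T'_\leftarrow$. The other answer is symmetric, so $M$ is consistent. ⊣

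## 6 Speed and Retractions

We return to model (1) and impose known bounds. Fix an integer $s\ge1$ and $B>0$. Let $\mathbf P_s$ consist of all laws that have exactly one orientation and satisfy

$$\|m\|_s<B,\qquad E|R|^8<B.\tag{4}$$

The noise laws are otherwise arbitrary. The answers $\mathbf T_\to,\mathbf T_\leftarrow$ are now restricted to $\mathbf P_s$.

Say that $M$ has **exponent** $a$ if its chance of producing the true answer in the benchmark law $p[m,\delta v]$, at sample size $\lceil\delta^{-a}\rceil$, tends to 1 as $\delta\to0$. This is required for each fixed $\Sigma$, smooth $m$, and $v\in\{e_X,e_Y\}$ for which those laws lie in $\mathbf P_s$ when $\delta$ is small. No uniformity in $m$ or $\Sigma$ is required.

**Theorem 2** (Zero or Infinity). *Let $a>8$.*

*(i) Some method is consistent on $\mathbf P_s$ and has exponent $a$.*

*(ii) If $a>2+D/(2s)$, then for each $\epsilon>0$ some such method has $r(M)\le\epsilon$.*

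*(iii) If $a<2+D/(2s)$, then every method with exponent $a$ has $r(M)=\infty$. Moreover, for each $\epsilon>0$, it flips forever with chance $1-\epsilon$ at some $p[m,0]$ with $\|m\|_s<B$.*

Thus, between exponents 8 and $2+D/(2s)$, the orientation can be learned, but only with unbounded retractions. That range is nonempty exactly when $D>12s$.

The method for (ii) checks that it has accounted for the covariates before it trusts its residuals. The next proposition supplies the check, for any number of responses.

**Proposition 5.** *Assume (1) and (4). Let $a_1>a_0=\max\{4,\,2+D/(2s)\}$ and $t=n^{-2/a_1}$. Given two independent samples of size $n$, there is an estimator $\hat m$, computed from the first and not depending on $a_1$, and a statistic $\hat U$, such that $u=m-\hat m$ has the following properties.*

*(A) Except with probability $Cn^{-c}$, we have $\|u\|_0\le C_0$ and $|\hat U-\|u\|_{L^2}^2|\le t$. The positive constants $C,C_0,c$ do not depend on the law.*

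*(B) For each fixed smooth $m$, we have $\|u\|_0=O_P(n^{-1/4})$, uniformly in the law of $R$.*

**Proof:** Let $\Pi_J$, with kernel $K_J$, be the $L^2$ projection onto piecewise polynomials of degree at most $\max\{D,s\}$ on the dyadic grid with $J$ cells. Its range has dimension $O(J)$, and functions in its range satisfy $\|f\|_0\le C\sqrt J\,\|f\|_{L^2}$. By Taylor's theorem, $\|m-\Pi_Jm\|_0\le C\|m\|_\ell\,J^{-\ell/D}$ for $\ell\le\max\{D,s\}$.

Take $J_1\asymp n^{1/4}$, and let $\hat m(w)$ be the average of $V K_{J_1}(W,w)$ over the first sample. Then $E\|\hat m-\Pi_{J_1}m\|_{L^2}^2\le CJ_1/n$. Hence

$$E\|\hat m-\Pi_{J_1}m\|_0\le CJ_1/\sqrt n\le Cn^{-1/4}.$$

Taking $\ell=D$ gives (B). Taking $\ell=s$ and using Markov's inequality gives the first part of (A).

Condition on a first sample with $\|u\|_0\le C_0$. In the second sample, the residuals $\tilde R=V-\hat m(W)=R+u(W)$ have bounded conditional second moments. Take $J_2\asymp n^{2-4/a_0}$ with $J_2\ge J_1$, and set

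$$\hat U=\frac1{n(n-1)}\sum_{i\ne j}\langle\tilde R^{(i)},\tilde R^{(j)}\rangle\,K_{J_2}(W^{(i)},W^{(j)}).$$

Its mean is $\|\Pi_{J_2}u\|_{L^2}^2$. Since $\iint K_{J_2}^2=O(J_2)$, the variance formula for U-statistics bounds its variance by $C(1/n+J_2/n^2)\le Cn^{-4/a_0}$. Since $\hat m$ lies in the range of $\Pi_{J_2}$,

$$\|u\|_{L^2}^2-\|\Pi_{J_2}u\|_{L^2}^2=\|m-\Pi_{J_2}m\|_{L^2}^2\le CJ_2^{-2s/D}\le Cn^{-2/a_0}.$$

The last step uses $a_0\ge2+D/(2s)$. Chebyshev's inequality completes (A). ⊣

**Proof of Theorem 2:** For (iii), choose $m_0$ and $\Sigma$, with $\Sigma_{XY}\ne0$, so that $p[m_0,0]$ satisfies (4). Apply proposition 3(b) with the alternation used in theorem 1. If $\eta$ is small, every $q_k$ lies in $\mathbf P_s$ and $\|m_\infty\|_s<B$. Conclude by (R1) and the union bound.

For (i) and (ii), we construct two tests of $\mathbf T_\leftarrow$. The tests of $\mathbf T_\to$ are their mirror images.

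*The slow test.* Reject $\mathbf T_\leftarrow$ if $\Delta(\hat p_n,\mathbf T_\leftarrow)>n^{-1/4}$. The chance of a false rejection is at most $n^{-1/4}$. To see that the power tends to 1, it suffices to show that no $p\in\mathbf T_\to$ is a weak limit of laws $p_j\in\mathbf T_\leftarrow$.

Suppose that $p$ is such a limit. By Arzelà–Ascoli, along a subsequence the regression functions $m_j$ converge uniformly to some $m'$. The law of $(W,V-m_j(W))$ under $p_j$ then converges weakly to that of $(W,V-m'(W))$ under $p$. Independence survives weak limits, and first and second moments converge by (4). Hence $m'$ is the regression function of $p$, and the residual laws and their regression coefficients converge to those of $p$. So $p$ has orientation $X\leftarrow Y$, a contradiction.

*A cumulant.* Higher cumulants are a standard means of orienting linear models (e.g., Hyvärinen and Smith 2013). We need one that regression error can lower only slightly. Condition on a first sample with $\|u\|_0\le C_0$. Let $S$ be the covariance matrix of $\tilde R=R+u(W)$, and define

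$$\lambda=(S_{YY},-S_{XY}),\qquad\Gamma=\mathrm{cum}(\tilde R_Y,\tilde R_Y,\lambda\cdot\tilde R,\lambda\cdot\tilde R).$$

This is a polynomial in moments of order at most four. By (4) and Chebyshev's inequality, its plug-in estimate from the second sample satisfies

$$P(|\hat\Gamma-\Gamma|>x)\le C/(nx^2)\qquad(0<x\le1).\tag{5}$$

Since $R$ and $u=u(W)$ are independent,

$$\Gamma=\mathrm{cum}(R_Y,R_Y,\lambda\cdot R,\lambda\cdot R)+\mathrm{cum}(u_Y,u_Y,\lambda\cdot u,\lambda\cdot u).\tag{6}$$

For centered variables $F$ and $F'$,

$$\mathrm{cum}(F,F,F',F')=E(F^2F'^2)-EF^2\,EF'^2-2(EFF')^2\ge-3\,EF^2\,EF'^2.$$

So the second term of (6) is at least $-C\|u\|_{L^2}^4$. It is also at most $C\|u\|_0^4$ in absolute value.

Suppose that $\mathbf T_\leftarrow$ is true. Define $\lambda_0$ like $\lambda$, but from the covariance of $R$. Then $|\lambda-\lambda_0|\le2\|u\|_{L^2}^2$. The variables $\lambda_0\cdot R$ and $R_Y$ are independent, and they span the linear functions of $R$. So every cumulant of linear functions of $R$ that has both among its arguments vanishes. We may therefore replace $\lambda$ by $\lambda-\lambda_0$ in the first term of (6), which makes that term $O(\|u\|_{L^2}^4)$. Thus, for a constant $C_1$ that does not depend on the law,

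$$-C_1\|u\|_{L^2}^4\le\Gamma\le C_1\|u\|_0^4\qquad\text{throughout }\mathbf T_\leftarrow.\tag{7}$$

Suppose instead that the truth is $p[m,\delta e_Y]$. The fourth cumulant of $\sin\xi$ is $-\kappa$, where

$$\kappa=\tfrac34(1-e^{-2})^2-\tfrac18(3-4e^{-2}+e^{-8})>0.$$

The first term of (6) is then $-\kappa\delta^4S_{XY}^2$. By (B) and (5), for fixed $m$ and $\Sigma$ and uniformly in bounded $\delta$,

$$\hat\Gamma=-\kappa\,\Sigma_{XY}^2\,\delta^4+O_P(n^{-1/2}).\tag{8}$$

*Proof of (i).* Split the sample in half. If the slow tests reject exactly one answer, produce the other. Otherwise, produce $\mathbf T_\to$ if $\hat\Gamma$ is smaller than its mirror image, and $\mathbf T_\leftarrow$ if not.

The slow tests ensure consistency, and their chance of error tends to 0 uniformly. In $p[m,\delta e_Y]$, the mirror image of $\hat\Gamma$ is $O_P(n^{-1/2})$, by (5), (7) and (B). Since $a>8$, we have $\delta^4\sqrt n\to\infty$ when $n\asymp\delta^{-a}$. So (8) gives exponent $a$. Taking $\delta$ fixed shows also that the comparison alone, which does not involve $B$, is consistent at every benchmark law.

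*Proof of (ii).* Choose $a_1$ with $\max\{8,\,2+D/(2s)\}<a_1<a$, and let $t=n^{-2/a_1}$. The *fast test* rejects $\mathbf T_\leftarrow$ if

$$\hat U\le2t\qquad\text{and}\qquad\hat\Gamma<-(9C_1+1)t^2.$$

Suppose that $\mathbf T_\leftarrow$ is true. On the event in (A), $\hat U\le2t$ implies $\|u\|_{L^2}^2\le3t$, and hence $\Gamma\ge-9C_1t^2$ by (7). So, by (5), the chance of a false rejection is $O(n^{-c}+n^{8/a_1-1})$, uniformly over $\mathbf T_\leftarrow$.

Suppose that the truth is $p[m,\delta e_Y]$ and $n\asymp\delta^{-a}$. Then (A) and (B) give $\hat U\le2t$ with probability tending to 1. Also $\delta^4/t^2\to\infty$ and $n^{-1/2}=o(t^2)$. So, by (8), the fast test rejects with probability tending to 1.

The method begins by suspending judgment. At each sample size $2n$ with $n=2^j$ and $j\ge j_0$, it runs both tests of both answers. If exactly one answer is rejected, it adopts the other. Otherwise it keeps its output. It is consistent because of the slow tests, and it has exponent $a$ because of the fast tests.

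The method adopts the false answer only when the truth is rejected. So it drops an answer at most twice for each such stage. The chances of rejecting the truth decrease geometrically in $j$, uniformly over $\mathbf P_s$. By (R2), $r(M)\le\epsilon$ when $j_0$ is large. ⊣

## 7 The Same Threshold under Faithfulness

The threshold is not peculiar to orientation by non-Gaussianity. Let the responses be $(X,Y,Z)$. Consider two DAGs, in both of which every covariate is a parent of every response. In $\mathcal G_\to$ the remaining edges are $X\to Y\leftarrow Z$. In $\mathcal G_\leftarrow$ they are $Y\to X\leftarrow Z$. In each, the edge between $X$ and $Y$ belongs to an unshielded collision, so it is essential.

Let $\mathbf F_s$ consist of the laws that satisfy (1) and (4) and are faithful to one of these DAGs. The question is which one. Define exponents as before, now with $G_Z$ independent of $(G_X,G_Y)$, with $v\in\{e_Y+e_Z,\;e_X+e_Z\}$, and with $\mathbf F_s$ in place of $\mathbf P_s$.

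**Theorem 3.** *All three parts of theorem 2 hold for $\mathbf F_s$, for every $a>4$.*

**Proof:** For (iii), by proposition 3(b), it suffices to find $m_0$ and $\Sigma$ near which $p[m,\delta(e_Y+e_Z)]$ is faithful to $\mathcal G_\to$, and symmetrically for $\mathcal G_\leftarrow$. Take $m_0(w)=c(\sum_iw_i)(1,1,1)$. Let $G$ have equal variances, with correlation $1/2$ between $G_X$ and $G_Y$. Make $c>0$ and the variances small enough for (4).

Consider the marginal of $p[m_0,0]$ on a nonempty set $A$ of responses and some of the covariates. Let $\tau$ be the sum of the retained covariates, and $\tau'$ the sum of the omitted ones. Put $\theta=c\Sigma_A^{-1}\mathbf 1$, which has positive entries, and $\alpha=c\,\theta\cdot\mathbf 1$. Up to a constant, the log density at response values $z$ is

$$-\tfrac12(z-c\tau\mathbf 1)^\top\Sigma_A^{-1}(z-c\tau\mathbf 1)+\Lambda(\theta\cdot z-\alpha\tau),\qquad\Lambda(x)=\log Ee^{x\tau'-\alpha\tau'^2/2}.$$

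Its mixed second derivatives are:

- $-(\Sigma_A^{-1})_{ij}+\theta_i\theta_j\Lambda''$ for two responses;
- $\theta_i(1-\alpha\Lambda'')$ for a response and a covariate;
- $-\alpha(1-\alpha\Lambda'')$ for two covariates.

Two variables are independent given the other retained variables only if their mixed derivative vanishes identically. Now $\Lambda''(x)\to0$ as $x\to\infty$, because $\tau'$ is bounded, and $\Lambda''>0$ if any covariate is omitted. The off-diagonal entries of $\Sigma_A^{-1}$ are negative for the pair $X,Y$ and zero otherwise. So the only conditional independences are those among covariates alone, and those of $Z$ from $X$ or $Y$ given a set containing all of $W$.

Every other dependence persists in $p[m,\delta v]$ when $\|m-m_0\|_0$ and $\delta$ are small. For it is witnessed by the failure, at some point, of an identity among continuous marginal densities, and those densities converge pointwise.

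Now let $v=e_Y+e_Z$ and $\delta>0$. Given $W$, the variables $X$ and $Z$ are independent. Given $W$, or given $(W,X)$, the covariance of $Y$ and $Z$ is $\delta^2E\sin^2\xi>0$. Given $(W,Y)$, the covariance of $X$ and $Z$ is $-\tfrac12\delta^2\,\mathrm{Var}(\sin\xi\mid W,Y)<0$. So the conditional independences are exactly those of $\mathcal G_\to$, which proves (iii).

For (i) and (ii), note that $R_Y$ and $R_Z$ are independent throughout $\mathbf T_\leftarrow$ and dependent throughout $\mathbf T_\to$. So the slow test works as before.

Replace $\hat\Gamma$ by the sample covariance $\hat S_{YZ}$ of the residuals, which satisfies the analogue of (5). Throughout $\mathbf T_\leftarrow$ we have $|S_{YZ}|\le\|u\|_{L^2}^2$. In $p[m,\delta(e_Y+e_Z)]$ we have $\hat S_{YZ}=\delta^2E\sin^2\xi+O_P(n^{-1/2})$.

For (i), when the slow tests do not decide, produce $\mathbf T_\to$ if $\hat S_{YZ}>\hat S_{XZ}$, and $\mathbf T_\leftarrow$ if not. Since $a>4$, we have $\delta^2\sqrt n\to\infty$, which gives exponent $a$.

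For (ii), choose $a_0<a_1<a$, and let the fast test reject $\mathbf T_\leftarrow$ if $\hat U\le2t$ and $\hat S_{YZ}>4t$. Its chance of a false rejection is $O(n^{-c}+n^{4/a_1-1})$. Its power tends to 1 when $n\asymp\delta^{-a}$, because $\delta^2/t\to\infty$. The rest of the argument is unchanged. ⊣

## 8 What Good are Methods that Wait?

Kelly and Mayo-Wilson justify a method by its retracting no more than it must. In the question of theorem 1, that worst-case standard separates no two consistent methods, since all of them have unbounded retractions. With a known smoothness bound, the standard does separate methods, but it can select much slower ones. With 100 covariates and a Lipschitz bound, every exponent above 8 is attainable in theorem 2, whereas a finite retraction bound requires an exponent of at least 52. The extra observations are needed to verify that the apparent signal is not an undetected effect of the covariates.

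The results have limits. Infinitely many flips occur at a limiting law whose orientation is unidentifiable, as they must, since a consistent method settles down at each identifiable law. Among the identifiable laws, it is the bound on the number of flips that fails. Our positive results control retractions over all of $\mathbf P_s$ and $\mathbf F_s$, but they assume uniform covariates and measure speed on the benchmark laws only. Other kinds of weak signal may have other thresholds. We also leave open the boundary case $a=2+D/(2s)$.

**References**

Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. (2026) "Topological Criteria for Hypothesis Testing with Finite-Precision Measurements," arXiv:2601.13946.

Dembo, A. and Peres, Y. (1994) "A Topological Criterion for Hypothesis Testing," *Annals of Statistics* 22: 106–117.

Genin, K. (2021) "Statistical Undecidability in Linear, Non-Gaussian Causal Models in the Presence of Latent Confounders," *Advances in Neural Information Processing Systems* 34.

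Genin, K. and Kelly, K. (2017) "The Topology of Statistical Verifiability," *TARK 2017*, arXiv:1707.09378.

Genin, K. and Mayo-Wilson, C. (2020) "Statistical Decidability in Linear, Non-Gaussian Causal Models," *NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning*.

Genin, K. and Mayo-Wilson, C. (2024) "Success Concepts for Causal Discovery," *Behaviormetrika* 51.

Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. (2009) "Nonlinear Causal Discovery with Additive Noise Models," *Advances in Neural Information Processing Systems* 21: 689–696.

Hyvärinen, A. and Smith, S. (2013) "Pairwise Likelihood Ratios for Estimation of Non-Gaussian Structural Equation Models," *Journal of Machine Learning Research* 14: 111–152.

Ingster, Yu. and Suslina, I. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Kelly, K. and Mayo-Wilson, C. (2010) "Causal Conclusions that Flip Repeatedly and Their Justification," *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*, arXiv:1203.3488.

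Robins, J. and van der Vaart, A. (2006) "Adaptive Nonparametric Confidence Sets," *Annals of Statistics* 34: 229–253.

Schulte, O., Luo, W., and Greiner, R. (2007) "Mind Change Optimal Learning of Bayes Net Structure," *20th Annual Conference on Learning Theory*: 187–202.

Shah, R. and Peters, J. (2020) "The Hardness of Conditional Independence Testing and the Generalised Covariance Measure," *Annals of Statistics* 48: 1514–1538.

Sutherland, D. (2026) "Conditional Independence Is Not (Quite) Pointwise Testable," arXiv:2609.24221.
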